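# Constraint curvature and convergence of the iterates of a fractional trust region method for equality constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the fractional trust region method of Zhu, Ni and Zhang for nonlinear equality constraints. As in their work, the iterates and the model data are assumed bounded and the constraint gradients uniformly independent. Their theorem gives a subsequence that tends to a KKT point. We prove that the whole sequence converges and has finite length, with no definiteness, conditioning or angle requirement on the model.

For this we assume locally Lipschitz first derivatives and three properties of one limit point. The Lagrangian has Łojasiewicz exponent $\alpha$ there, a curvature inequality of order $q$ holds with $(2\alpha-1)(q-1)<1$, and no other KKT point lies on the tangent space. For every even $q\ge4$ and every $\alpha\in(1/2,1)$, the threshold and the resulting rate are best possible. The three properties hold for every analytic objective on a sphere or a Stiefel manifold, and for every analytic problem once one variable and one constraint are added.

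**Keywords:** Equality constrained optimization; Fractional model; Trust region method; Convergence of iterates; Łojasiewicz inequality

## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in R^n} f(x)\quad\text{s.t.}\quad C(x)=0, \tag{1.1}$$

where $f$ and $C=(C^{(1)},\dots,C^{(m)})^T$, $1\le m\le n$, are continuously differentiable. Put $g=\nabla f$, $A=[\nabla C^{(1)},\dots,\nabla C^{(m)}]$ and $L(x,\lambda)=f(x)+\lambda^TC(x)$. Optimality is measured by

$$\chi(x)=\min_\lambda\|g(x)+A(x)\lambda\|,\qquad \omega(x)=\max\{\chi(x),\|C(x)\|^{1/2}\}. \tag{1.2}$$

Thus $\chi$ is the norm of the reduced gradient, and the KKT points are the zeros of $\omega$.

Trust region methods for (1.1) with relaxed linearized constraints go back to Vardi [2] and to Byrd, Schnabel and Shultz [3]; see also [4]. Sun and Yuan [6] replaced the quadratic model by the conic model of Davidon [5]. Zhu, Ni and Zhang [1] used the more general fractional model of [7],

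$$\psi_k(s)=h_k(s)g_k^Ts+\tfrac12h_k(s)^2s^TB_ks,\qquad h_k(s)=\frac{1+c_k^Ts}{(1-a_k^Ts)(1-b_k^Ts)}, \tag{1.3}$$

with bounded horizontal vectors $a_k,b_k,c_k$. When $\{x_k\}$, $\{B_k\}$ and $\{(A_k^TA_k)^{-1}\}$ are bounded, their convergence theorem [1, Theorems 3.1–3.3] states that

$$\lim_{k\to\infty}\|C_k\|=0,\qquad \liminf_{k\to\infty}\chi_k=0. \tag{1.4}$$

For related methods, the number of iterations needed to make these residuals small has also been bounded [8, 9]. Such results do not say whether $x_k$ converges.

Convergence to a single point is usually derived from the inequalities of Łojasiewicz [10] and Kurdyka [11]. Absil, Mahony and Andrews [12] did this for unconstrained descent methods whose decrease is at least a multiple of $\|g_k\|\|s_k\|$. Their trust region result, like that of Noll and Rondepierre [13], puts additional conditions on the steps or the model. Attouch, Bolte and Svaiter [14] assume a decrease proportional to $\|s_k\|^2$. Bolte and Pauwels [15] obtain such a decrease for SQP methods with strongly convex subproblems.

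A bound on $\|B_k\|$ gives neither kind of decrease, because a nearly singular model can propose a long step that gains very little. Such models do occur. For a linear objective, the damped BFGS formula [16] used in [1] divides $\det B_k$ by five at every update.

We show that the constraints can supply the missing control. A long tangential step leaves a curved feasible set, and the following iteration must remove this infeasibility. The term responsible for the Maratos effect [17] therefore bounds the step length. The results are as follows.

1. Under the hypotheses of [1], $\omega_k\to0$ (Theorem 3.1). This preliminary result is proved by a classical argument.
2. Suppose also that the derivatives are locally Lipschitz and that one limit point satisfies conditions (H1)–(H3) of Sect. 3. These are a Łojasiewicz inequality with exponent $\alpha$, a curvature inequality of order $q$, and a condition on the tangent space. If
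$$(2\alpha-1)(q-1)<1, \tag{1.5}$$
then the whole sequence converges at an explicit rate, for arbitrary bounded symmetric $B_k$ (Theorems 3.2 and 3.3). For $q=2$, condition (1.5) always holds.
3. For even $q\ge4$ and $\alpha>1/2$, neither (1.5) nor the rate can be improved within this class of models (Theorem 4.1). In particular, the hypotheses of [1] alone do not imply convergence, even for polynomial problems.

To our knowledge, results 2 and 3 are new even for the quadratic model. The summation technique is that of [12, 14], and the derivation of rates follows [19]. The idea that a curved feasible set can control step lengths appears, for the maximization of a convex function over a strongly convex set, in Journée et al. [18].

Section 2 describes the subproblem. Section 3 states the algorithm and proves convergence. Section 4 verifies the conditions for several classes of problems and gives the counterexamples.

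Unmarked norms are Euclidean, and a subscript $k$ means evaluation at $x_k$. The letters $K$ and $\kappa$ denote positive constants that are independent of the iteration and may change from line to line.

## 2 The fractional trust region subproblem

Fix $\iota,\epsilon_1\in(0,1)$. At $x_k$ we are given a radius $\Delta_k\le\Delta_{\max}$, a symmetric matrix $B_k$, and horizontal vectors with

$$\max\{\|a_k\|,\|b_k\|,\|c_k\|\}\,\Delta_k\le\epsilon_1. \tag{2.1}$$

The normal step is $\tilde s_k=\theta_kl_k$, where

$$l_k=-A_k(A_k^TA_k)^{-1}C_k,\qquad \theta_k=\min\{1,\iota\Delta_k/\|l_k\|\},$$

and $\theta_k=1$ if $l_k=0$. The subproblem is

$$\min_s\ \psi_k(s)\quad\text{s.t.}\quad A_k^Ts+\theta_kC_k=0,\quad \|s\|\le\Delta_k. \tag{2.2}$$

Let $\Pi_k$ be the orthogonal projector onto the null space of $A_k^T$, so that $\chi_k=\|\Pi_kg_k\|$. Let $s_k^C$ minimize $\psi_k$ over the points $\tilde s_k-\tau\Pi_kg_k$, $\tau\ge0$, that lie in the trust region. We call $s_k$ *admissible* if it is feasible for (2.2) and $\psi_k(s_k)\le\psi_k(s_k^C)$.

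**Remark 1** The exact solution of (2.2), which is the step analysed in [1], is admissible. A feasible step from any other solver, such as Subalgorithm 2.1 of [1], becomes admissible if it is replaced by $s_k^C$ whenever $s_k^C$ has a lower model value.

The following are the standing hypotheses of [1].

**Assumption 2.1** The sequences $\{x_k\}$, $\{B_k\}$, $\{a_k\}$, $\{b_k\}$, $\{c_k\}$ and $\{(A_k^TA_k)^{-1}\}$ are bounded.

In particular, the singular values of $A_k$ are at least some $\gamma>0$. By (2.1), $h_k(s)$ is bounded and $|h_k(s)-1|\le K\|s\|$ in the trust region. Hence there is $\kappa_0>0$ with

$$|\psi_k(s)-g_k^Ts|\le\kappa_0\|s\|^2\qquad(\|s\|\le\Delta_k). \tag{2.3}$$

The next estimate is essentially [1, Lemma 3.1].

**Lemma 2.1** *Under Assumption 2.1, admissible steps satisfy*

$$-\psi_k(s_k)\ge\kappa\chi_k\min\{\Delta_k,\chi_k\}-K\min\{\Delta_k,\|C_k\|\}. \tag{2.4}$$

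*Proof* Put $t=\min\{\sqrt{1-\iota^2}\,\Delta_k,\chi_k/(2\kappa_0)\}$ and $s=\tilde s_k-t\Pi_kg_k/\chi_k$, with $s=\tilde s_k$ if $\chi_k=0$. Then $\|s\|^2=\|\tilde s_k\|^2+t^2\le\Delta_k^2$. By (2.3),

$$\psi_k(s_k)\le\psi_k(s)\le K\|\tilde s_k\|-t\chi_k+\kappa_0t^2\le K\|\tilde s_k\|-\tfrac12t\chi_k.$$

Finally, $\|\tilde s_k\|\le\min\{\iota\Delta_k,\|C_k\|/\gamma\}$. □

## 3 Global convergence

The merit function is $f+\sigma_k\|C\|_1$. The linearized infeasibility decreases by

$$V_k=\|C_k\|_1-\|C_k+A_k^Ts_k\|_1=\theta_k\|C_k\|_1,$$

and the predicted and actual reductions are

$$\mathrm{Pred}_k=-\psi_k(s_k)+\sigma_kV_k,$$

$$\mathrm{Ared}_k=f_k-f(x_k+s_k)+\sigma_k\bigl(\|C_k\|_1-\|C(x_k+s_k)\|_1\bigr).$$

We use the penalty, acceptance and radius rules of [1, Algorithm 3.1], and leave the choice of the model data free. The line search steps with which that algorithm begins are regarded as part of the choice of $x_0$.

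**Algorithm 3.1**

*Step 0.* Choose $x_0$, $0<\Delta_0\le\Delta_{\max}$, $\sigma_{-1}>0$, $0<\iota_1<\iota_2<1$ and $0<\delta_1<1<\delta_2$. Set $k=0$.

*Step 1.* Stop if $\omega_k=0$.

*Step 2.* Choose a symmetric $B_k$ and horizontal vectors satisfying (2.1). Compute an admissible $s_k$.

*Step 3.* If $\psi_k(s_k)\le\frac12\sigma_{k-1}V_k$, set $\sigma_k=\sigma_{k-1}$. Otherwise set $\sigma_k=\max\{2\sigma_{k-1},2\psi_k(s_k)/V_k\}$.

*Step 4.* Let $\rho_k=\mathrm{Ared}_k/\mathrm{Pred}_k$. If $\rho_k\ge\iota_1$, accept the step and set $x_{k+1}=x_k+s_k$. Otherwise set $x_{k+1}=x_k$.

*Step 5.* Set

$$\Delta_{k+1}=\begin{cases}\delta_1\Delta_k,&\rho_k\le\iota_1,\\ \min\{\delta_2\Delta_k,\Delta_{\max}\},&\rho_k\ge\iota_2\text{ and }\|s_k\|=\Delta_k,\\ \Delta_k,&\text{otherwise.}\end{cases}$$

Increase $k$ by one and return to Step 1.

From now on we suppose that the algorithm does not stop, so that $\omega_k>0$ for all $k$.

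**Lemma 3.1** *Under Assumption 2.1, $\sigma_k$ equals a constant $\sigma$ for all $k$ beyond some $k_0$, and there is $\kappa_1>0$ such that*

$$\mathrm{Pred}_k\ge\kappa_1\omega_k\min\{\Delta_k,\omega_k\}\quad\text{for all }k. \tag{3.1}$$

*Proof* Put $m_k=\min\{\Delta_k,\|C_k\|\}$. Since $\|l_k\|\le\|C_k\|/\gamma$, we have

$$V_k\ge\min\{\|C_k\|,\iota\gamma\Delta_k\}\ge\kappa m_k.$$

Lemma 2.1 then gives $\psi_k(s_k)\le KV_k$. So the test in Step 3 holds whenever $V_k=0$ or $\sigma_{k-1}\ge2K$. Each failure at least doubles the penalty parameter, so there are only finitely many failures.

Step 3 ensures that $\mathrm{Pred}_k\ge\frac12\sigma_kV_k\ge\kappa m_k$. Together with $\mathrm{Pred}_k\ge-\psi_k(s_k)$ and (2.4), this gives $\chi_k\min\{\Delta_k,\chi_k\}\le K\,\mathrm{Pred}_k$. Hence (3.1) holds when $\omega_k=\chi_k$. In the other case, $m_k=\min\{\Delta_k,\omega_k^2\}\ge\kappa\omega_k\min\{\Delta_k,\omega_k\}$, because $\omega_k$ is bounded. □

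**Lemma 3.2** *Let Assumption 2.1 hold.*

(a) *For each $\varepsilon>0$ there is $\Delta(\varepsilon)>0$ such that $\omega_k\ge\varepsilon$ and $\rho_k\le\iota_1$ imply $\Delta_k\ge\Delta(\varepsilon)$.*

(b) *If $g$ and $A$ are locally Lipschitz, there is $\kappa_2>0$ such that*

$$\Delta_{k'}\ge\min\{\Delta_k,\kappa_2\omega_k,\dots,\kappa_2\omega_{k'-1}\}\qquad(k'\ge k). \tag{3.2}$$

*Proof* All trial points lie in a compact ball, on which $g$ and $A$ are uniformly continuous. By (2.3) and the boundedness of $\sigma_k$,

$$|\mathrm{Ared}_k-\mathrm{Pred}_k|\le\Delta_k\nu(\Delta_k),$$

where $\nu(t)\to0$ as $t\to0$. In case (b) we can take $\nu(t)=Kt$. If $\rho_k\le\iota_1$, then (3.1) yields

$$(1-\iota_1)\kappa_1\omega_k\min\{\Delta_k,\omega_k\}\le\Delta_k\nu(\Delta_k).$$

This proves (a). In case (b) it shows that $\Delta_{k+1}=\delta_1\Delta_k\ge\kappa_2\omega_k$. The radius does not decrease on any other iteration, so (3.2) follows by induction. □

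Write $P=f+\sigma\|C\|_1$. The next proof follows the classical unconstrained argument [4, Chap. 6].

**Theorem 3.1** *Under Assumption 2.1, infinitely many steps are accepted and $\omega_k\to0$. All limit points are KKT points with the same objective value $\bar f=\lim P(x_k)$.*

*Proof* If all steps were eventually rejected, then $\omega_k$ would become constant while $\Delta_k\to0$. This contradicts Lemma 3.2(a).

For $k\ge k_0$ the bounded sequence $P(x_k)$ is nonincreasing. By (3.1),

$$\sum_{k\text{ accepted}}\omega_k\min\{\Delta_k,\omega_k\}<\infty. \tag{3.3}$$

If $\omega_k\ge\varepsilon$ for all large $k$, Lemma 3.2(a) bounds $\Delta_k$ away from zero, contrary to (3.3). So $\liminf\omega_k=0$.

Suppose that $\omega_k>2\varepsilon$ infinitely often. For such $k$, let $k'>k$ be the first index with $\omega_{k'}<\varepsilon$. By (3.3), the radii of the accepted iterations with $\omega_i\ge\varepsilon$ are summable. Hence $\|x_{k'}-x_k\|\to0$. But $A$ has full rank on the compact closure of $\{x_k\}$, so $\omega$ is uniformly continuous there. This contradicts $\omega_k-\omega_{k'}>\varepsilon$.

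Thus $\omega_k\to0$, and the last assertion follows by continuity. □

We now turn to the iterates themselves. For two points $x,x'$ put

$$E(x,x')=\|A(x)^T(x'-x)\|+\omega(x)^2+\omega(x')^2. \tag{3.4}$$

Let $\bar x$ be a KKT point at which $A$ has full rank, and let $\bar\lambda$ be its multiplier. We use three conditions.

**(H1)** There is a nondecreasing function $\mu:(0,\infty)\to(0,\infty)$ such that

$$\|\nabla L(x,\lambda)\|\ge\mu\bigl(L(x,\lambda)-f(\bar x)\bigr)$$

for all $(x,\lambda)$ near $(\bar x,\bar\lambda)$ with $L(x,\lambda)>f(\bar x)$. The gradient is taken in both variables. If $\mu(t)=\mu_0t^\alpha$ with $\alpha\in[1/2,1)$, we say that (H1) holds with *exponent* $\alpha$.

**(H2)** For some $q\ge2$, we have $\|x'-x\|^q\le K\,E(x,x')$ for all $x,x'$ near $\bar x$.

**(H3)** No KKT point $x\ne\bar x$ with $f(x)=f(\bar x)$ and $\|x-\bar x\|\le\Delta_{\max}$ satisfies $A(\bar x)^T(x-\bar x)=0$.

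For analytic data, (H1) holds with some exponent [10]. For data definable in an o-minimal structure, it holds with some $\mu$ satisfying $\int_0^1dt/\mu(t)<\infty$ [11, 22]. Condition (H2) says that a tangential displacement cannot connect two nearly stationary points unless it is short. It implies (H3) when $\Delta_{\max}$ is smaller than the radius of the neighbourhood in (H2). None of the three conditions involves $B_k$.

**Theorem 3.2** *Let Assumption 2.1 hold, and let $g$ and $A$ be locally Lipschitz. Suppose that some limit point $\bar x$ satisfies (H1)–(H3) with*

$$\int_0^1\mu(t)^{-(2-2/q)}\,dt<\infty. \tag{3.5}$$

*Then $\sum_k\|x_{k+1}-x_k\|<\infty$ and $x_k\to\bar x$.*

If (H1) holds with exponent $\alpha$, then (3.5) is the same as (1.5).

*Proof* Let $k(0)<k(1)<\cdots$ be the accepted iterations beyond $k_0$. Put

$$\hat x_j=x_{k(j)},\quad w_j=\omega(\hat x_j),\quad D_j=\Delta_{k(j)},\quad t_j=\|\hat x_{j+1}-\hat x_j\|,\quad e_j=P(\hat x_j)-\bar f.$$

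By Lemma 3.1 and Theorem 3.1, $e_j$ decreases strictly to zero, and

$$e_j-e_{j+1}\ge\iota_1\kappa_1w_j\min\{D_j,w_j\}. \tag{3.6}$$

*Two consecutive decreases.* We have $D_j\ge t_j$ and $\Delta_{k(j)+1}\ge\delta_1t_j$. The iterations $k(j)+1,\dots,k(j+1)$ all take place at $\hat x_{j+1}$. So (3.2) gives $D_{j+1}\ge\min\{\delta_1t_j,\kappa_2w_{j+1}\}$. By (3.6),

$$e_i-e_{i+1}\ge\kappa w_i\min\{t_j,w_i\}\qquad\text{for both }i=j\text{ and }i=j+1. \tag{3.7}$$

*An inequality for the merit function.* Let $\lambda(x)$ be the minimizer in (1.2). It is continuous near $\bar x$, and $\lambda(\bar x)=\bar\lambda$. Choose an open ball $U$ about $\bar x$ such that (H2) applies to all pairs in $U$ and (H1) applies to $(x,\lambda(x))$ for $x\in U$.

Let $\hat x_j\in U$, and evaluate $L$ at $(\hat x_j,\lambda(\hat x_j))$. There we have

$$\|\nabla L\|\le w_j+w_j^2\le Kw_j,\qquad |P(\hat x_j)-L|\le Kw_j^2.$$

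If $L-\bar f\ge e_j/2$, then (H1) gives $\mu(e_j/2)\le Kw_j$. Otherwise $e_j/2\le Kw_j^2$. In both cases,

$$w_j\ge\kappa\tilde\mu(e_j),\qquad \tilde\mu(t):=\min\{\mu(t/2),\sqrt t\}. \tag{3.8}$$

Put $a=2-2/q\in[1,2)$ and $\Phi(t)=\int_0^t\tilde\mu(\tau)^{-a}d\tau$. This integral is finite by (3.5) and because $a<2$.

*The length of one step.* Suppose that $\hat x_j,\hat x_{j+1}\in U$. Choose $i\in\{j,j+1\}$ with $w_i=\max\{w_j,w_{j+1}\}$. The constraint in (2.2) gives

$$\|A(\hat x_j)^T(\hat x_{j+1}-\hat x_j)\|\le\|C(\hat x_j)\|\le w_j^2.$$

Hence $E(\hat x_j,\hat x_{j+1})\le3w_i^2$, and (H2) gives $t_j\le Kw_i^{2/q}$. It follows that $w_i\ge\kappa t_jw_i^{1-2/q}$. Since $w_i^{1-2/q}$ is bounded, we also have $t_j\ge\kappa t_jw_i^{1-2/q}$. Therefore (3.7) and (3.8) yield

$$e_i-e_{i+1}\ge\kappa t_jw_i^{a}\ge\kappa t_j\tilde\mu(e_i)^a.$$

As $\tilde\mu$ is nondecreasing, there is a constant $K_0$ such that

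$$t_j\le K_0\bigl(\Phi(e_i)-\Phi(e_{i+1})\bigr)\le K_0\bigl(\Phi(e_j)-\Phi(e_{j+2})\bigr). \tag{3.9}$$

*No jumps.* We claim that there are $R>0$ and $j_1$ such that the ball of radius $R$ about $\bar x$ lies in $U$, and

$$j\ge j_1,\quad\|\hat x_j-\bar x\|<R\quad\Longrightarrow\quad\hat x_{j+1}\in U. \tag{3.10}$$

Otherwise, along a subsequence, $\hat x_j\to\bar x$ and $\hat x_{j+1}\to x'\notin U$. By Theorem 3.1, $x'$ is a KKT point with $f(x')=\bar f$. Moreover $\|x'-\bar x\|\le\Delta_{\max}$, and passing to the limit in the constraint of (2.2) gives $A(\bar x)^T(x'-\bar x)=0$. This contradicts (H3).

*Summation.* Since $\bar x$ is a limit point and $e_j\to0$, there is $j_2\ge j_1$ with

$$\|\hat x_{j_2}-\bar x\|+2K_0\Phi(e_{j_2})<R.$$

Suppose that $\hat x_{j_2},\dots,\hat x_J$ are within distance $R$ of $\bar x$. By (3.10), estimate (3.9) applies for $j_2\le j\le J$. Thus $t_{j_2}+\dots+t_J\le2K_0\Phi(e_{j_2})$, and $\hat x_{J+1}$ is also within distance $R$ of $\bar x$. By induction, (3.9) holds for all $j\ge j_2$, and

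$$\sum_{i\ge j}t_i\le2K_0\Phi(e_j)\qquad(j\ge j_2). \tag{3.11}$$

So the sequence has finite length, and its limit is $\bar x$. □

**Theorem 3.3** *In Theorem 3.2, let (H1) hold with exponent $\alpha$, and put*

$$\beta=\frac{1-(2\alpha-1)(q-1)}{q}>0.$$

*If $\alpha=1/2$, the accepted iterates $\hat x_j$ converge R-linearly. If $\alpha>1/2$, then*

$$\|\hat x_j-\bar x\|=O\bigl(j^{-\beta/(2\alpha-1)}\bigr). \tag{3.12}$$

*Proof* For $j\ge j_2$, (3.8) gives $w_j\ge\kappa e_j^\alpha$. Since $e_j$ decreases, (3.2) applied from iteration $k(j_2)$ gives $D_j\ge\kappa e_j^\alpha$. So (3.6) becomes

$$e_j-e_{j+1}\ge\kappa e_j^{2\alpha}.$$

For $\alpha=1/2$, this shows that $e_j$ decreases geometrically. For $\alpha>1/2$, convexity of $t\mapsto t^{1-2\alpha}$ gives

$$e_{j+1}^{1-2\alpha}-e_j^{1-2\alpha}\ge(2\alpha-1)e_j^{-2\alpha}(e_j-e_{j+1})\ge\kappa,$$

so $e_j=O(j^{-1/(2\alpha-1)})$. Finally, $\Phi(e_j)\le Ke_j^{1-\alpha a}=Ke_j^\beta$, and (3.11) completes the proof. □

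**Remark 2** For $q=2$, the exponent in (3.12) is $(1-\alpha)/(2\alpha-1)$. This is the rate known for the proximal algorithm [19], obtained here with no proximal term.

## 4 Applications and counterexamples

We first verify the geometric conditions. By (3.4),

$$\|C(x')-C(x)-A(x)^T(x'-x)\|\le E(x,x'). \tag{4.1}$$

**Proposition 4.1** *Let $\bar x$ be a KKT point at which $A$ has full rank.*

(a) *If some linear combination of the constraint functions is strongly convex on $R^n$, then (H2) holds with $q=2$, and (H3) holds.*

(b) *The same is true if the variables split as $x=(u,w)$ and the constraints include $F(u)-w=0$, where one component of $F$ is strongly convex.*

(c) *For twice continuously differentiable data, (H2) holds with $q=2$ if and only if no vector $v\ne0$ satisfies*

$$A(\bar x)^Tv=0,\qquad \nabla_{xx}^2L(\bar x,\bar\lambda)v\in\operatorname{range}A(\bar x),\qquad v^T\nabla^2C^{(i)}(\bar x)v=0\quad(1\le i\le m). \tag{4.2}$$

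(d) *For analytic data, (H2) holds for some $q$ if no two distinct KKT points $x,x'$ near $\bar x$ satisfy $A(x)^T(x'-x)=0$.*

*Proof* (a) Strong convexity and (4.1) give $\|x'-x\|^2\le KE(x,x')$ for all $x,x'$. This implies both conditions.

(b) In the same way, $\|u'-u\|^2\le KE$. Also $\|w'-w\|\le\|F(u')-F(u)\|+E$, which is at most $K\sqrt E$ on bounded sets. Both conditions follow.

(c) Write $H=\nabla^2_{xx}L(\bar x,\bar\lambda)$. If (H2) fails for $q=2$, there are $x_j,x_j'\to\bar x$ such that $d_j=x_j'-x_j\ne0$, $E(x_j,x_j')=o(\|d_j\|^2)$ and $d_j/\|d_j\|\to v$. The first relation in (4.2) is immediate. The third follows from (4.1) and Taylor's formula. Since $\chi(x_j)$ and $\chi(x_j')$ are $o(\|d_j\|)$, subtracting the gradients of the Lagrangian at the two points gives

$$Hd_j+A(x_j')\bigl(\lambda(x_j')-\lambda(x_j)\bigr)=o(\|d_j\|).$$

Dividing by $\|d_j\|$ and using the full rank of $A(\bar x)$, we obtain the second relation.

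Conversely, let $v\ne0$ satisfy (4.2), with $Hv=-A(\bar x)\eta$. Then $C(\bar x+tv)=o(t^2)$ and $\nabla_xL(\bar x+tv,\bar\lambda+t\eta)=o(t)$. So $E(\bar x,\bar x+tv)=o(t^2)$, and (H2) fails for $q=2$.

(d) We use the following form of the Łojasiewicz inequality [20, Theorem 6.4]. If $G_1,G_2$ are continuous subanalytic functions on a compact subanalytic set and $G_2^{-1}(0)\subset G_1^{-1}(0)$, then $|G_1|^q\le K|G_2|$ for some $q$ and $K$. Apply it to $\|x'-x\|$ and $E(x,x')$ on the product of two small closed balls about $\bar x$. □

Part (c) shows that curvature of the constraints is needed only along the null directions of the reduced Hessian. Combining Proposition 4.1 with Theorems 3.2 and 3.3 gives the following result.

**Corollary 4.1** *Let Assumption 2.1 hold. Let $f$ and $C$ be analytic, or definable in an o-minimal structure with locally Lipschitz derivatives. Then $\{x_k\}$ has finite length and converges to a KKT point in each of the following cases.*

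(i) *The constraints are as in Proposition 4.1(a) or (b).*

(ii) *The data are twice continuously differentiable, and at some limit point (H3) holds and (4.2) has no nonzero solution.*

(iii) *The data are analytic, (H1) holds with exponent $1/2$ at some limit point, and no two distinct KKT points satisfy $A(x)^T(x'-x)=0$.*

Case (i) includes spheres, products of spheres and the Stiefel constraint $X^TX=I$, also in the presence of further constraints. Moreover, any problem (1.1) is brought into case (i) by adding a variable $w$ and the constraint $\|x\|^2-w=0$. Another such reformulation is

$$\min\ w_1\quad\text{s.t.}\quad C(x)=0,\quad f(x)-w_1=0,\quad\|x\|^2-w_2=0. \tag{4.3}$$

Both reformulations preserve the KKT points and the independence of the constraint gradients.

In [1], the matrix is updated after an accepted step $s$ by Powell's formula [16],

$$B_+=B-\frac{Bss^TB}{s^TBs}+\frac{zz^T}{z^Ts},\qquad z=\vartheta y+(1-\vartheta)Bs, \tag{4.4}$$

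where $y=g(x+s)-g(x)$. Here $\vartheta=1$ if $y^Ts\ge0.2s^TBs$, and $\vartheta=0.8s^TBs/(s^TBs-y^Ts)$ otherwise. For two classes of objectives this update makes the bound on $B_k$ automatic. The undamped quadratic case goes back to Fletcher [21].

**Proposition 4.2** *Let $B_0$ be positive definite, and let $B_k$ be updated by (4.4). If $f$ is affine or a strictly convex quadratic, then $\{B_k\}$ is bounded. If $f$ is affine, each update divides $\det B_k$ by five.*

*Proof* For affine $f$ we have $y=0$ and $B_+=B-0.8Bss^TB/(s^TBs)$. Both claims follow.

Let $f$ have Hessian $H\succ0$, and suppose that $B\preceq MH$ with $M\ge1$. The undamped update $B'$ satisfies, for every $v$,

$$v^TB'v=\min_t(v-ts)^TB(v-ts)+\frac{(v^THs)^2}{s^THs}\le Mv^THv.$$

Convexity of $(t_1,t_2)\mapsto t_1^2/t_2$ for $t_2>0$ gives $B_+\preceq\vartheta B'+(1-\vartheta)B\preceq MH$. The bound follows by induction. □

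For these objectives, and in particular for (4.3), Corollary 4.1 therefore applies to the update (4.4) with no assumption on the generated matrices. The other parts of Assumption 2.1 are still required.

We now show that the threshold (1.5) and the rate (3.12) are exact. The examples use $a_k=b_k=c_k=0$ and the following device. Let $s_k$ be feasible for (2.2), with $\pi_k:=-g_k^Ts_k>0$, and put

$$B_k=\frac{g_kg_k^T}{\pi_k}+I-\frac{s_ks_k^T}{\|s_k\|^2}. \tag{4.5}$$

Then $B_k$ is positive definite, $B_ks_k=-g_k$ and $\|B_k\|\le1+\|g_k\|^2/\pi_k$. So $s_k$ is the unique solution of (2.2). Also $\psi_k(s_k)=-\pi_k/2<0$, so the penalty parameter does not change.

**Theorem 4.1** *Let $q\ge4$ be an even integer and $\alpha\in(1/2,1)$, and fix the parameters of Algorithm 3.1. There is a problem with twice continuously differentiable data whose KKT points all satisfy (H1) with exponent $\alpha$, (H2) with order $q$, and (H3). On this problem there is a run that satisfies Assumption 2.1, uses positive definite $B_k$ and exact solutions of (2.2), accepts every step, and has the following properties.*

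(a) *If $(2\alpha-1)(q-1)\ge1$, the limit points of $\{x_k\}$ form an arc.*

(b) *If $(2\alpha-1)(q-1)<1$, the limit $\bar x$ satisfies $\|x_k-\bar x\|\ge\kappa k^{-\beta/(2\alpha-1)}$ for large $k$.*

*Proof* Put $d=q/2\ge2$ and $p=1/(1-\alpha)>2$. The variables are $x=(v,y,z)\in R^{d+1}\times R\times R$, and we write $u=v_1$. Define

$$\Gamma(u)=(u,u^2,\dots,u^{d+1})^T,\qquad N_i(u)=\binom{d+1}{i}(-u)^{d+1-i}\quad(1\le i\le d+1).$$

Let $\delta=v-\Gamma(u)$, so that $\delta_1=0$, and let $r=(\delta_2,\dots,\delta_d)$. In this proof, subscripts on $\delta$ denote components of this vector. The problem is

$$f=\frac{|y|^p}{p}+\frac12\|r\|^2,\qquad C^{(1)}=(-u)^{d+1}+N(u)^Tv,\qquad C^{(2)}=z-y^2. \tag{4.6}$$

The rows of $A$ belonging to $v_{d+1}$ and $z$ form an identity matrix, so the singular values of $A$ are at least one.

By the binomial theorem,

$$(-u)^{d+1}+N(u)^T\Gamma(u')=(u'-u)^{d+1}.$$

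Use this identity and its derivative in $u$ at $u'=u$, and write $\dot N=dN/du$. We find that $C^{(1)}=N(u)^T\delta$, and that $\nabla_vC^{(1)}$ equals $N(u)$ with $\dot N(u)^T\delta$ added to its first component. Hence, for any two points and $\ell=u'-u$,

$$\nabla C^{(1)}(x)^T(x'-x)=\ell^{d+1}+\bigl(N(u)-N(u')\bigr)^T\delta'+\ell\dot N(u)^T\delta+C^{(1)}(x')-C^{(1)}(x). \tag{4.7}$$

*The three conditions.* We have $\partial L/\partial v_{d+1}=\lambda_1$ and $\partial L/\partial z=\lambda_2$. The derivatives with respect to $v_2,\dots,v_d$ and $y$ then show that, for $x$ in a bounded set and all $\lambda$,

$$\|\lambda\|+\|r\|+|y|^{p-1}\le K\|\nabla_xL\|. \tag{4.8}$$

So the KKT points are exactly the points $(\Gamma(u),0,0)$, with $\lambda=0$ and $f=0$. For two of them, the right side of (4.7) is $\ell^{d+1}$. This proves (H3).

Since $\|C\|\le\|\nabla L\|$, inequality (4.8) gives, on bounded sets,

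$$|L|\le K\bigl(\|\nabla L\|^{p/(p-1)}+\|\nabla L\|^2\bigr)\le K\|\nabla L\|^{1/\alpha}.$$

This is (H1).

For (H2), let $x,x'$ lie in a bounded set and write $E=E(x,x')$. By (4.8) and $C^{(1)}=N(u)^T\delta$, we have $\|\delta\|+\|\delta'\|\le K\sqrt E$. By (4.1) for $C^{(2)}$, we have $(y'-y)^2\le E$, and hence $|z'-z|\le K\sqrt E$. By (4.7),

$$|\ell|^{d+1}\le K\bigl(E+|\ell|\sqrt E\bigr).$$

So either $|\ell|^{d+1}\le2KE$ or $|\ell|^d\le2K\sqrt E$. Since $2d\ge d+1$, both cases give $|\ell|^{2d}\le KE$. As $\|x'-x\|\le K(|\ell|+\sqrt E)$, condition (H2) holds with order $2d=q$.

*The iterates.* Let $\tau\in(0,1)$ be small. Start from $y_0=z_0=1$ and put

$$\xi_k=\tau y_k^{p-1},\qquad y_{k+1}=y_k-\xi_k,\qquad z_{k+1}=y_{k+1}^2-\xi_k^2.$$

These steps satisfy the linearization of $C^{(2)}=0$, and $C^{(2)}(x_{k+1})=-\xi_k^2$.

Put $u_0=0$ and $u_{j+1}=u_j+\ell_j$, where $|\ell_j|=\xi_{2j}^{1/d}$. The sign of $\ell_j$ is positive until $u_j\ge1$, then negative until $u_j\le0$, and so on. In particular $u_j\in[-1,2]$.

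At iteration $2j$, let $v=\Gamma(u_j)$. At iteration $2j+1$, let $v=\Gamma(u_{j+1})+\delta$, where

$$\delta_d=-\frac{\ell_j^d}{d+1},\qquad\delta_{d+1}=(d+1)u_{j+1}\delta_d,$$

and the other components of $\delta$ vanish. Because $N_d(u)=-(d+1)u$ and $N_{d+1}=1$, every iterate satisfies $C^{(1)}=0$. For the step from $2j$ to $2j+1$, the right side of (4.7) is $\ell_j^{d+1}+(d+1)\ell_j\delta_d=0$. For the next step it vanishes because $\ell=0$. Thus $s_k=x_{k+1}-x_k$ satisfies $A_k^Ts_k+C_k=0$ for every $k$.

We have $\|s_k\|\le K\tau^{1/d}$, with $K$ independent of $\tau$, and $\|l_k\|\le\|C_k\|\le\tau^2$. For small $\tau$, therefore, $\|s_k\|<\Delta_0$ and $\theta_k=1$ as long as the radius is $\Delta_0$.

*Acceptance.* Let $r_k$ denote the value of $r$ at $x_k$. It vanishes for even $k$. For odd $k$, the step keeps $u$ fixed and returns $r$ to zero. In both cases,

$$\pi_k=\xi_k^2/\tau+\|r_k\|^2,\qquad\|g_k\|^2\le\xi_k^2/\tau^2+K\|r_k\|^2.$$

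So the matrices (4.5) are bounded. Moreover, $\|r_{k+1}\|\le\xi_k$ and

$$\frac{y_k^p-y_{k+1}^p}{p}\ge y_{k+1}^{p-1}\xi_k\ge(1-\tau)^{p-1}\frac{\xi_k^2}{\tau}.$$

Since $\mathrm{Pred}_k=\pi_k/2+\sigma_{-1}\|C_k\|_1$, it follows that

$$\mathrm{Ared}_k-\mathrm{Pred}_k\ge\xi_k^2\left[\frac{(1-\tau)^{p-1}-1/2}{\tau}-\frac12-\sigma_{-1}\right]\ge0$$

for small $\tau$. Every step is accepted and the radius stays equal to $\Delta_0$. The sequence is therefore a run of Algorithm 3.1.

*Asymptotics.* The sequence $y_k$ decreases to zero, and $y_{k+1}^{2-p}-y_k^{2-p}\to(p-2)\tau$. Hence $y_k$ is of exact order $k^{-1/(p-2)}$, and $|\ell_j|$ is of exact order

$$j^{-2\alpha/(q(2\alpha-1))}.$$

Thus $\sum|\ell_j|=\infty$ if and only if $(2\alpha-1)(q-1)\ge1$. In that case $u_j$ crosses $[0,1]$ infinitely often with steps tending to zero, and the limit set is $\{(\Gamma(u),0,0):0\le u\le1\}$.

In the other case the sign of $\ell_j$ is eventually constant. The distance from $u_j$ to its limit is then $\sum_{i\ge j}|\ell_i|$, which is of exact order $j^{-\beta/(2\alpha-1)}$. □

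For $q=4$ and $\alpha=3/4$, problem (4.6) is polynomial, with five variables and two constraints, and all its KKT points are global minimizers.

**Remark 3** Condition (H3) cannot be omitted. Minimize $(u^2-1)^2+y^2/2$ subject to $z=0$, with $\Delta_0=3$, and take $x_k=((-1)^k,2^{-k},0)$. The matrices (4.5) satisfy $\|B_k\|\le3$, and $\rho_k=3/2$ for all $k$. The iterates alternate between neighbourhoods of two nondegenerate minimizers. At each of them, (H1) holds with $\alpha=1/2$ and (H2) holds with $q=2$.

## 5 Conclusions

Under Assumption 2.1, every limit point of the fractional trust region method is a KKT point. With locally Lipschitz derivatives, conditions (H1)–(H3) and (3.5) at one limit point make the whole sequence converge, for any bounded choice of the model data. The step lengths are controlled through the curvature of the constraints, and definiteness of $B_k$ is not needed. For even $q\ge4$ and $\alpha>1/2$, the threshold $(2\alpha-1)(q-1)<1$ and the rate are exact.

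Two questions remain open here. The counterexamples use the matrices (4.5), so they do not decide whether the threshold is sharp for the update (4.4). Also, boundedness of the matrices generated by (4.4) has been proved only for affine and strictly convex quadratic objectives, and it remains an assumption for other objectives.
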